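# Parking an Underactuated Vessel in a Navier–Stokes Fluid of Finite Depth from Position and Heading Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback laws that park a vessel with only a surge force and a yaw moment have been designed for models in which a few coefficients stand for the water. Here the water obeys the three-dimensional Navier–Stokes equations. A port–starboard symmetric hull moves in surge, sway and yaw in a horizontally unbounded layer of finite depth with a rigid lid. We extend the zero-sideslip point of Pettersen and Krstić (2026) to this system by weighting the momentum of hull and water with steady Stokes flows. The point moves as a unicycle, up to an error bounded by the viscous dissipation and the squared input. Two low-gain feedback laws follow. Both measure only position and heading, and both can meet any prescribed input bound. The first uses the exact linear Stokes response of the hull and stabilizes pose and flow globally and $\mathcal K$-exponentially. The second uses no information about the hull, the depth or the viscosity. After finitely many restarts it makes pose and flow converge exponentially, at a rate that depends on the vessel and the solution. The initial kinetic energy may have any finite value. The results hold for every weak solution that satisfies a weighted energy inequality, and such solutions exist.

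## 1 Introduction

**Problem.** A vessel without a side thruster has three degrees of freedom and two inputs. Parking it is obstructed by the condition of Brockett (1983), and the known solutions concern ordinary differential equation models. Global time-varying designs are due to Mazenc et al. (2002), Dong and Guo (2005) and Ma (2009). Ma and Xie (2013) allow non-diagonal matrices, and Xie and Ma (2015) allow coefficients known only within bounds. Pettersen and Krstić (2026) found a velocity-dependent point that moves exactly as a unicycle, and used it to park the vessel by time-invariant feedback. Their construction needs linear damping, known coefficients, measured velocities and a restriction on the mass matrix.

These models assume that the present velocity and acceleration of the hull determine the hydrodynamic force. A docking vessel stops, turns and reverses through its own wake, so the force depends on the history of the maneuver. This paper asks whether exact parking remains possible when the flow is part of the state.

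Feedback results for bodies in viscous fluids use other actuation. Takahashi et al. (2015) position a ball with a spring–damper force that can point in any direction. Roy and Takahashi (2021) treat a compressible fluid with small data, and Tucsnak and Xu (2025) obtain global exponential stability for a one-dimensional model. We know of no published result that parks a body without a sway force in a Navier–Stokes fluid.

There are three difficulties. *First*, the linearization at rest is not stabilizable (Remark 2). *Second*, for large data only weak solutions are known to exist, and they may be nonunique. *Third*, a maneuver of amplitude $\varepsilon$ gains a lateral distance of order $\varepsilon^2$, while the fluid's memory of the turn displaces the hull by order $\varepsilon$. Near the target, the error to be corrected is hidden under a larger, infinite-dimensional transient.

**Contributions.** For a port–starboard symmetric hull in a layer of finite depth (Assumption 1), and for all solutions in the sense of Definition 1, we obtain:

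- A reduction of the fluid–vessel system to a unicycle with a quadratic remainder, with no smallness assumption on the flow (Theorem 1).
- Global $\mathcal K$-exponential stabilization of pose and flow by slowly sampled pose feedback, when the linear Stokes response is known (Theorem 2).
- One explicit pose feedback that parks every such vessel, at every depth and viscosity, from every finite-energy state, with exponential convergence (Theorem 3).

The last result asserts convergence, not Lyapunov stability, and its rate is not uniform. Both designs move the vessel slowly. Surface waves, walls, wind and currents are not modeled.

**Nomenclature.**

| Symbol | Meaning |
|---|---|
| $p,\ \theta$ | Position and heading errors |
| $\nu=(u,v,r)$ | Surge speed, sway speed, yaw rate |
| $\tau=(\tau_u,0,\tau_r)$ | Input: surge force and yaw moment |
| $w$ | Velocity field of water and hull |
| $\lVert w\rVert_H^2,\ \lVert w\rVert_V^2$ | Twice the kinetic energy; dissipation rate |
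| $N,\ K(t)$ | Stokes mobility matrix; Stokes kernel |
| $\xi$ | Stokes-weighted momentum |
| $a,\ \vartheta$ | Zero-sideslip point and its heading |

Units are fixed, with water density one. Unless stated otherwise, $C$ denotes positive constants that depend only on the vessel, the depth and the viscosity.

## 2 Fluid–vessel model

The desired pose is $p=0$, $\theta=0$. With $R(\theta)$ the planar rotation matrix,
$$\dot p=R(\theta)(u,v)^\top,\qquad \dot\theta=r. \tag{1}$$
The body axes $x_1,x_2,x_3$ point forward, to starboard and down. The layer is $\Lambda=\mathbb R^2\times(0,h)$, the submerged part of the hull is $S\subset\Lambda$, and the water fills $\Omega=\Lambda\setminus\overline S$. Write $x^\perp=(-x_2,x_1,0)$ and $\nu^\sharp(x)=(u,v,0)+rx^\perp$. Let $w$ be the velocity of the water over ground, resolved in the body axes and extended to $S$ by $\nu^\sharp$. With pressure $P$ and viscosity $\mu$,
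$$\partial_tw+(w-\nu^\sharp)\cdot\nabla w+rw^\perp=\mu\Delta w-\nabla P,\qquad \operatorname{div}w=0\quad\text{in }\Omega, \tag{2a}$$
$$w=\nu^\sharp\text{ on the hull},\quad w=0\text{ at }x_3=h,\quad w_3=\partial_3w_1=\partial_3w_2=0\text{ at }x_3=0, \tag{2b}$$
$$M_{RB}\dot\nu+C_{RB}(\nu)\nu=\tau+\tau_{\rm hyd}. \tag{2c}$$
Here $M_{RB}$ is the rigid-body mass matrix, and the Coriolis matrix $C_{RB}(\nu)$ is skew-symmetric and linear in $\nu$ (Fossen, 2011). The vector $\tau_{\rm hyd}$ collects the horizontal force and the yaw moment of the fluid stress on the hull. The condition at $x_3=0$ is the rigid-lid approximation of the free surface.

**Assumption 1.** *$\mu>0$ and $0<h<\infty$. The set $S$ is nonempty, open, bounded and Lipschitz, and $\overline S$ does not meet the bottom. It is symmetric under $x_2\mapsto-x_2$. The matrix $M_{RB}$ is symmetric positive definite, with zero $(1,2)$ and $(1,3)$ entries.*

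Let $\mathcal V$ be the space of smooth, compactly supported, divergence-free fields $\varphi$ on $\overline\Lambda$ that vanish near the bottom, have $\varphi_3=0$ on the lid, and equal $(\Gamma\varphi)^\sharp$ on $S$ for some $\Gamma\varphi\in\mathbb R^3$. The map $\Gamma$ is onto, as one sees by cutting off the stream function $ux_2-vx_1-r(x_1^2+x_2^2)/2$. Let $H$ and $V$ be the completions of $\mathcal V$ for
$$(\varphi,\psi)_H=\int_\Omega\varphi\cdot\psi+(\Gamma\varphi)^\top M_{RB}\Gamma\psi,\qquad (\varphi,\psi)_V=\mu\int_\Lambda\nabla\varphi:\nabla\psi. \tag{3}$$
Because lid and bottom are flat, the second form equals the usual strain-rate form. The $H$-norm is equivalent to the $L^2(\Lambda)$-norm. The Poincaré and Sobolev inequalities in the layer give a constant $\alpha>0$, fixed from now on, with
$$|\Gamma\varphi|\le C\|\varphi\|_H,\qquad 4\alpha\|\varphi\|_H^2\le\|\varphi\|_V^2,\qquad \|\varphi\|_{L^4}\le C\|\varphi\|_V. \tag{4}$$
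Multiply (2a) by $\varphi\in\mathcal V$ and (2c) by $\Gamma\varphi$. The stress on the hull cancels, which leaves, with $\nu=\Gamma w$,
$$\frac d{dt}(w,\varphi)_H+(w,\varphi)_V=\tau\cdot\Gamma\varphi+B(w,\varphi), \tag{5}$$
$$B(w,\varphi)=\int_\Omega\Big[\big((w-\nu^\sharp)\cdot\nabla\varphi\big)\cdot w-rw^\perp\cdot\varphi\Big]-\big(C_{RB}(\nu)\nu\big)\cdot\Gamma\varphi. \tag{6}$$

**Definition 1 (Solution).** *Let $\tau$ be bounded and measurable. A solution with $w(0)=w_0\in H$ is a function $w$, weakly continuous in $H$ and locally square integrable in $V$, that satisfies (5) in time-integrated form for all $\varphi\in\mathcal V$ and, for all $t$,*
$$\|w(t)\|_H^2+2\int_0^te^{-2\alpha(t-s)}\big(\|w\|_V^2-\alpha\|w\|_H^2-\tau\cdot\nu\big)\,ds\le e^{-2\alpha t}\|w_0\|_H^2. \tag{7}$$
*The velocity $\nu=\Gamma w$ is then continuous, and the pose is given by (1).*

**Remark 1 (The class of solutions).** Every Leray–Hopf solution with the strong energy inequality satisfies (7). That inequality reads
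$$\|w(t)\|_H^2+2\int_s^t(\|w\|_V^2-\tau\cdot\nu)\le\|w(s)\|_H^2$$
for $s=0$ and almost every $s<t$. Averaging it against the probability measure $e^{-2\alpha t}\delta_0+2\alpha e^{-2\alpha(t-s)}ds$ on $[0,t]$ gives (7). Closed-loop solutions are constructed in Appendix B. Uniqueness and further regularity are never used.

The error to be driven to zero is
$$\Upsilon=|p|+|\theta|+\|w\|_H. \tag{8}$$
By (4), it also bounds the velocity of the hull.

*Known-vessel problem.* Given the vessel and the fluid, find a bounded feedback of $(p,\theta)$ that makes $\Upsilon=0$ globally asymptotically stable with an exponential rate.

*Unknown-vessel problem.* Find one bounded feedback of $(p,\theta)$ that gives $\Upsilon\to0$ exponentially for all vessels and fluids satisfying Assumption 1.

## 3 Zero-sideslip point of hull and water

Let $A\ge4\alpha$ be the self-adjoint operator on $H$ associated with $(\cdot,\cdot)_V$. For $i=1,2,3$ define $\varphi_i\in V$, $\Phi_i$, $K$ and $N$ by
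$$(\varphi_i,\psi)_V=(\Gamma\psi)_i\ \ \forall\psi\in V,\qquad \Phi_i(t)=e^{-tA}\varphi_i,\qquad K_{ij}(t)=(\Gamma\Phi_i(t))_j,\qquad N=K(0). \tag{9}$$
Thus $\varphi_i$ is the steady Stokes flow under a unit surge force, sway force or yaw moment. Row $i$ of $K$ describes how the hull coasts, in the linear approximation, after that load is removed. The matrix $N$ is the Gram matrix of the $\varphi_i$ in $V$. It is positive definite because $\Gamma$ is onto.

Reflection of fields in the plane $x_2=0$ is an isometry of $H$ and of $V$, and it changes $(u,v,r)$ into $(u,-v,-r)$. Hence $\Phi_1(t)$ is even and $\Phi_2(t),\Phi_3(t)$ are odd under it. Together with $A\ge4\alpha$ this gives
$$K_{12}=K_{13}=K_{21}=K_{31}=0,\qquad |K(t)|\le Ce^{-2\alpha t}. \tag{10}$$
Put $N_u=N_{11}>0$, $N_r=N_{33}>0$ and $\ell=-N_{23}/N_{33}$.

**Definition 2 (Zero-sideslip point).** *With $\xi_i=(w,\varphi_i)_H$ and $\xi'=(\xi_1,\xi_2)^\top$, the zero-sideslip point and its heading are*
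$$a=p+R(\theta)\xi'+R(\vartheta)(\ell,0)^\top,\qquad \vartheta=\theta+\xi_3. \tag{11}$$
*Their desired values are $a_d=(\ell,0)^\top$ and $0$.*

To first order, $(p+R(\theta)\xi',\vartheta)$ is the pose at which the vessel would stop if the thrusters were switched off, and $a$ is its center of slow turning in that pose. The sideslip of $a$ vanishes to first order only. The remainder is measured by
$$Q(t)=e^{-2\alpha t}\big(\|w_0\|_H+\|w_0\|_H^2\big)+\int_0^te^{-2\alpha(t-s)}|\tau(s)|^2ds. \tag{12}$$

**Theorem 1 (Unicycle reduction).** *Let Assumption 1 hold. Along every solution, $a$ and $\vartheta$ are locally absolutely continuous and*
$$\dot a=R(\vartheta)\begin{pmatrix}N_u\tau_u+d_1\\ d_2\end{pmatrix},\qquad \dot\vartheta=N_r\tau_r+d_3, \tag{13}$$
*with $|d|\le C(\|w\|_V^2+|\tau|^2)$. Moreover,*
$$|\xi(t)|^2+\|w(t)\|_H^2\le CQ(t), \tag{14a}$$
$$F(t):=\int_0^te^{-2\alpha(t-s)}|d(s)|\,ds\le CQ(t), \tag{14b}$$
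$$\Big|\xi(t)-\int_0^tK(t-s)\tau(s)\,ds\Big|\le CQ(t). \tag{14c}$$

The proof uses $\varphi_i$ and $\Phi_i$ as test functions. This needs justification, because they do not have compact support and the coefficient $rx^\perp$ in (6) is unbounded. The following lemma, proved in Appendix A, provides it.

**Lemma 1.** *Let Assumption 1 hold. There is a separable Hilbert space $W$, continuously embedded in $V$ and containing $\mathcal V$ densely, such that*
$$|B(w,\varphi)|\le C\|w\|_V^2\|\varphi\|_W\qquad(w\in V,\ \varphi\in\mathcal V). \tag{15}$$
*Moreover, $\varphi_i\in W$, $\Phi_i\in C^1((0,\infty);W)$ and $\|\Phi_i(t)\|_W\le Ce^{-2\alpha t}$.*

**Proof of Theorem 1.** *Energy.* By (4), $\alpha\|w\|_H^2+\tau\cdot\nu\le\frac12\|w\|_V^2+C|\tau|^2$. So (7) gives
$$\|w(t)\|_H^2+\int_0^te^{-2\alpha(t-s)}\|w\|_V^2\,ds\le CQ(t). \tag{16}$$
Since $|\xi|\le C\|w\|_H$, (14a) follows.

*Kinematics.* By Lemma 1, $B(w,\cdot)$ extends to $W$, the function $w$ is locally absolutely continuous with values in the dual of $W$, and (5) holds for all $\varphi\in W$. Taking $\varphi=\varphi_i$ gives
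$$\dot\xi+\nu=N\tau+n,\qquad n_i=B(w,\varphi_i),\qquad |n|\le C\|w\|_V^2. \tag{17}$$
By (10), the third row is the equation for $\vartheta$, with $d_3=n_3$. The first two rows give
$$\dot a=R(\theta)\begin{pmatrix}N_u\tau_u+n_1-r\xi_2\\ N_{23}\tau_r+n_2+r\xi_1\end{pmatrix}+R(\vartheta)\begin{pmatrix}0\\-N_{23}\tau_r+\ell n_3\end{pmatrix}.$$
Since $|R(\theta)-R(\vartheta)|\le|\xi_3|$, this is (13) with
$$|d|\le C\big(|n|+|r||\xi|+|\xi||\tau|\big)\le C\big(\|w\|_V^2+|\tau|^2\big).$$
Now (16) gives (14b).

*Memory.* Fix $t$ and differentiate $(w(s),\Phi_i(t-s))_H$ for $s<t$. The viscous term in (5) cancels, because $\dot\Phi_i=-A\Phi_i$. Integrate, and let $s\uparrow t$, using the weak continuity of $w$ and the continuity of $\Phi_i$ in $H$. The result is
$$\xi_i(t)=(w_0,\Phi_i(t))_H+\int_0^t\big(K(t-s)\tau(s)\big)_i\,ds+\int_0^tB\big(w(s),\Phi_i(t-s)\big)\,ds.$$
Lemma 1 and (16) bound the first and last terms on the right by $CQ(t)$. ∎

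**Remark 2 (The obstruction persists).** By (17) with $n=0$, the linearization of (1), (2) at rest conserves $p_2+\xi_2+\ell(\theta+\xi_3)$ for every input. It is therefore not stabilizable. Lateral progress has to come from quadratic terms, which have the same order as the remainder $d$.

## 4 Roadmap of results

Both designs use the fact that slowing a maneuver reduces $\int|\tau|^2dt$, and with it the accumulated remainder, while the path of the unicycle stays the same. They differ in how they handle the unmeasured offset $\xi$. Theorem 2 computes its linear part from past inputs. Theorem 3 makes the yaw moment asymptotically a single exponential, on which the whole memory of the fluid acts as one unknown number, and cancels that number by integral action.

| Result | Plant | Knowledge used | Conclusion |
|---|---|---|---|
| Thm. 2 | Navier–Stokes, Assumption 1 | $K$, and a long enough sampling period | Global $\mathcal K$-exponential stability |
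| Thm. 3 | Navier–Stokes, Assumption 1 | None | Exponential convergence of every solution |
| Cor. 1 | Dissipative symmetric lumped models | As above | Both conclusions |

## 5 Sampled feedback for a known vessel

For $g,g'\in\mathbb R^3$ let $\operatorname{dist}(g,g')$ be the least value of $\int|U|\,dt$ over inputs $U=(U_1,U_2)$ that steer the unicycle
$$\dot a=R(\vartheta)(U_1,0)^\top,\qquad \dot\vartheta=U_2$$
from $g$ to $g'$. This is a complete sub-Riemannian distance, so shortest paths exist. It satisfies
$$|g-g'|\le\operatorname{dist}(g,g')\le C\big(|g-g'|+|g-g'|^{1/2}\big). \tag{18}$$
The lower bound holds because $|\dot g|=|U|$. For nearby points the upper bound is the ball–box estimate for a distribution of step two (Montgomery, 2002, Ch. 2). Its constant is uniform by invariance under rigid motions. For distant points, subdivide the segment between them.

Fix a period $T$. At time $kT$ let $\hat g_k$ be the value of $(a,\vartheta)$ given by (11) with the measured pose and with $\int_0^{kT}K(kT-s)\tau(s)\,ds$ in place of $\xi$. Put
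$$g_d=(a_d,0),\qquad \rho_k=\operatorname{dist}(\hat g_k,g_d),\qquad m_k=\min\{\rho_k,1\}.$$
Choose a shortest path from $\hat g_k$ to $g_d$. Let $U$ traverse its initial part of length $m_k$ at the constant speed $m_k/T$, and apply
$$\tau_u=U_1/N_u,\qquad \tau_r=U_2/N_r\qquad\text{on }[kT,(k+1)T). \tag{19}$$

**Theorem 2 (Known-vessel problem solved by sampled feedback).** *Let Assumption 1 hold. There is $T_*$, depending only on the vessel and the fluid, such that for each $T\ge T_*$ there is $\beta\in\mathcal K_\infty$ with the following property. For every initial pose and every $w_0\in H$, the closed loop with (19) has a solution on $[0,\infty)$, and every solution satisfies $|\tau|\le C/T$ and*
$$\Upsilon(t)\le\beta(\Upsilon(0))\,2^{-t/T},\qquad t\ge0. \tag{20}$$

**Proof of Theorem 2.** Existence is shown in Appendix B, and the input bound is immediate. Let $T\ge1$. The constants below do not depend on $T$. Put
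$$Q_k=Q(kT),\qquad q_k=Q_k+Q_k^{1/2},\qquad \delta_k=Q_k+m_k^2/T.$$

*One period.* On $[kT,(k+1)T]$,
$$Q(t)\le e^{-2\alpha(t-kT)}Q_k+Cm_k^2/T^2\le C\delta_k. \tag{21}$$
Since $|d|=\dot F+2\alpha F$, (14b) and (21) bound the integral of $|d|$ over the period by $C\delta_k$.

Let $g=(a,\vartheta)$, and let $\bar g$ be the planned path from $\hat g_k$. By (14c), $|g(kT)-\hat g_k|\le CQ_k$. Integrate the heading equation in (13), then the position equation, and use $\int|U_1|\le1$. This gives $|g-\bar g|\le C\delta_k$ throughout the period. By (14c) again, $|\hat g_{k+1}-\bar g((k+1)T)|\le C\delta_k$. Now (18) and (21) give, for some $C_0\ge1$,
$$\rho_{k+1}\le\rho_k-m_k+C_0\big(q_k+m_kT^{-1/2}\big),\qquad q_{k+1}\le e^{-\alpha T}q_k+C_0m_k/T.$$

*Lyapunov function.* Choose $T_*$ so that $e^{-\alpha T_*}\le\frac14$ and $C_0T_*^{-1/2}+4C_0^2/T_*\le\frac12$. For $T\ge T_*$, the quantity $Y_k=\rho_k+4C_0q_k$ satisfies
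$$Y_{k+1}\le Y_k-\tfrac12(m_k+4C_0q_k)\le Y_k-\tfrac12\min\{Y_k,1\}.$$
The function $f(Y)=e^{2Y}-1$ obeys $f(Y/2)\le f(Y)/2$ and $f(Y-\frac12)\le f(Y)/2$. Hence $Y_k\le f(Y_k)\le2^{-k}f(Y_0)$.

*Estimate.* During period $k$, (14a) and (21) give $|\xi|+\|w\|_H\le CY_k$. Also $|g-g_d|\le\rho_k+C\delta_k\le CY_k$. By (11), $\Upsilon\le CY_k$. Finally, (12) and (18) give $Y_0\le C(\Upsilon(0)^{1/2}+\Upsilon(0)^2)$. This proves (20). ∎

## 6 Dynamic feedback for an unknown vessel

Let $z=R(\theta)^\top p$ be the position error in the body axes. The feedback has one parameter $\bar M\ge21$ and works in attempts $k=0,1,\dots$, which start at times $t_k$, with $t_0=0$. At $t_k$ it replaces $\theta$ by its representative in $(-\pi,\pi]$, which does not affect (1), (2), and sets
$$\sigma=1,\qquad\eta=0,\qquad M=2^k\bar M\,(1+|p(t_k)|),\qquad\kappa=M^{-3},\qquad\lambda=M^{-4}. \tag{22}$$
During the attempt,
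$$\dot\sigma=-\lambda\sigma,\qquad \tau_r=-\kappa(\theta-\sigma), \tag{23a}$$
$$\dot\eta=12\lambda z_1,\qquad \tau_u=-\kappa\zeta,\qquad \zeta=z_1+20\,\frac{z_2}{\sigma}-\eta. \tag{23b}$$
The attempt ends, and the next one starts, at the first instant at which the test
$$\max\{|\theta-\sigma|,\ |z_1|,\ |\zeta|\}<M\sigma \tag{24}$$
fails. Since $\bar M\ge21$, the test holds at the start of each attempt.

The heading follows the decaying command $\sigma$. While the vessel turns, its forward offset $z_1$ governs the change of its lateral offset $z_2$. The surge force therefore regulates the ratio $z_2/\sigma$, which plays the role of a polar angle. The correct limit of this ratio is unknown, and the integrator $\eta$ finds it.

**Theorem 3 (Unknown-vessel problem solved by dynamic feedback with restarts).** *Let Assumption 1 hold and let $\bar M\ge21$. For every initial pose and every $w_0\in H$, the closed loop with (22)–(24) has a solution on $[0,\infty)$. Every solution has the following properties.*

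*(a) $|\tau_u|,|\tau_r|\le\bar M^{-2}$ at all times.*

*(b) There are finitely many attempts, and $\Upsilon(t)+|\tau(t)|\le c_1e^{-c_2t}$ for some $c_1,c_2>0$ that depend on the solution.*

*(c) Let $\|w_0\|_H\le E$. There are $M_*$ and $C_*$, depending only on $E$, the vessel and the fluid, such that an attempt with $2^k\bar M\ge M_*$ never ends. In such an attempt,*
$$\Upsilon(t)\le C_*(1+|p(t_k)|)\,e^{-\lambda(t-t_k)}, \tag{25}$$
*and $\theta/\sigma$ and $-\tau_r/\sigma$ converge to positive limits.*

The number of restarts is thus bounded independently of the initial pose. If $\bar M\ge M_*$ there are none, and the heading error and the yaw moment eventually keep their signs.

**Proof of Theorem 3.** *Reduction to (c).* During any attempt, (23) and (24) give $|\tau_u|,|\tau_r|\le M^{-2}\sigma$, which proves (a). They also give $|\eta|\le12M$, and hence $|z_2|=\sigma|\zeta-z_1+\eta|/20\le M\sigma$. Therefore
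$$|z|\le2M\sigma,\qquad|\theta|\le(M+1)\sigma,\qquad|\tau|^2\le2\lambda\sigma^2. \tag{26}$$
If an attempt never ends, then (26), (12) and (14a) give exponential convergence. So (b) follows from (c), and existence follows from (c) and Appendix B.

To prove (c), shift time so that $t_k=0$ and $\sigma=e^{-\lambda t}$. Consider a finite interval $[0,t^*]$ such that the attempt has not ended before $t^*$. By continuity, (26) holds on all of it, with values at $t^*$ taken before any reset. In the rest of the proof, constants may depend on $E$, but not on $M$, $k$, $t^*$ or the initial pose. "Large $M$" means larger than such a constant, which is ensured by $M\ge2^k\bar M\ge M_*$. We assume $6\lambda\le\min\{\alpha,\kappa N_r\}$.

*A weighted norm.* Let
$$\|f\|_\sigma=\max_{0\le t\le t^*}\ \sigma(t)\int_0^t\sigma^{-3}|f|\,ds.$$
For $\omega\ge6\lambda$, put $f_\omega(t)=\int_0^te^{-\omega(t-s)}|f(s)|\,ds$. Direct integration and Fubini's theorem give
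$$\|\sigma^2\|_\sigma\le\frac1\lambda,\qquad\|e^{-\omega t}\|_\sigma\le\frac2\omega,\qquad\|f_\omega\|_\sigma\le\frac2\omega\|f\|_\sigma,\qquad f_\omega\le\|f\|_\sigma\,\sigma^2. \tag{27}$$
Also,
$$\|\sigma^2f\|_\sigma\le\int_0^{t^*}|f|\,dt,\qquad\int_0^{t^*}\frac{|f|}{\sigma}\,dt\le2\|f\|_\sigma. \tag{28}$$
For the last inequality, put $I(t)=\int_0^t\sigma^{-3}|f|\le\|f\|_\sigma/\sigma(t)$ and integrate $\sigma^2\dot I$ by parts.

*Fluid.* By (a), $Q\le C$ at the start of the attempt. By (26), $Q\le C\bar Q$, where $\bar Q=e^{-2\alpha t}+\lambda\sigma^2$. Note that $\bar Q\le2\sigma^2$ and $\|\bar Q\|_\sigma\le C$. From (14a),
$$|\xi|+\|w\|_H\le C\big(e^{-\alpha t}+M^{-2}\sigma\big)\le C\sigma. \tag{29}$$
From $|d|=\dot F+2\alpha F$, an integration by parts and (14b),
$$\|d\|_\sigma\le\max(F/\sigma^2)+2\alpha\|F\|_\sigma\le C. \tag{30}$$
Inputs from earlier attempts contribute $O(e^{-2\alpha t})$ to the convolution in (14c). So (10) gives
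$$\xi_j(t)=\int_0^tK_{j3}(t-s)\tau_r(s)\,ds+O(\bar Q),\qquad j=2,3. \tag{31}$$
The surge force is absent from (31) because of the symmetry of the hull. The numbers $k_j=\int_0^\infty K_{j3}(s)e^{\lambda s}ds$ satisfy $|k_j|\le C$, and
$$\int_0^tK_{j3}(t-s)\sigma(s)\,ds=k_j\sigma(t)+O(e^{-2\alpha t}). \tag{32}$$

*Heading.* For large $M$ define
$$\gamma=\Big(1+\frac{\lambda k_3-M^{-1}}{N_r}\Big)^{-1}=1+O(M^{-1}),\qquad c=\frac{\lambda\gamma}{N_r},$$
so that $c=\kappa(\gamma+ck_3-1)$. Write
$$\vartheta=\gamma\sigma+\tilde\vartheta,\qquad\tau_r=-c\sigma+\tilde\tau,\qquad\xi_j=-ck_j\sigma+\tilde\xi_j\quad(j=2,3).$$
Since $\theta=\vartheta-\xi_3$, equations (23a) and (13) become
$$\tilde\tau=-\kappa(\tilde\vartheta-\tilde\xi_3),\qquad\dot{\tilde\vartheta}=N_r\tilde\tau+d_3=-\kappa N_r\tilde\vartheta+\kappa N_r\tilde\xi_3+d_3. \tag{33}$$
By (31) and (32), $|\tilde\xi_j|\le C(\bar Q+\tilde\tau_{2\alpha})$. Hence (27) gives
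$$\|\tilde\xi_j\|_\sigma+\max|\tilde\xi_j|/\sigma^2\le C(1+\|\tilde\tau\|_\sigma).$$
We have $|\tilde\vartheta(0)|\le C$. Variation of constants in (33), with (30) and with (27) for $\omega=\kappa N_r$, gives
$$\kappa\|\tilde\vartheta\|_\sigma+\max|\tilde\vartheta|/\sigma^2\le C(1+\kappa\|\tilde\tau\|_\sigma).$$
The first equation of (33) now yields $\|\tilde\tau\|_\sigma\le C(1+\kappa\|\tilde\tau\|_\sigma)$. The norm is finite, so $\|\tilde\tau\|_\sigma\le C$ for large $M$. Then $\|\dot{\tilde\vartheta}\|_\sigma\le C$ as well. With (28) we conclude that
$$\kappa\|\tilde\vartheta\|_\sigma+\|\tilde\xi_j\|_\sigma\le C,\qquad|\tilde\vartheta|+|\tilde\xi_j|\le C\sigma^2, \tag{34a}$$
$$|\vartheta|\le C\sigma,\qquad\int_0^{t^*}\Big(|\dot\vartheta|+\frac{|\dot{\tilde\vartheta}|}{\sigma}\Big)dt\le C. \tag{34b}$$

*Measurement errors.* Let $y=R(\vartheta)^\top a+\ell(-1,\vartheta)^\top$. By (13) and (11),
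$$\dot y_1=N_u\tau_u+\dot\vartheta\,(y_2-\ell\vartheta)+d_1,\qquad\dot y_2=-\dot\vartheta\,y_1+d_2, \tag{35}$$
$$y=R(-\xi_3)(z+\xi')+(0,\ell\vartheta)^\top. \tag{36}$$
Thus $z=y-(\xi_1,\ \ell\vartheta+\xi_2)^\top+\varepsilon^0$, where $|\varepsilon^0|\le|\xi|(|z|+|\xi|)$. With the constant $\ell_*=\ell\gamma-ck_2$, which satisfies $|\ell_*|\le C$, this reads
$$z_1=y_1+\varepsilon_1,\quad z_2=y_2-\ell_*\sigma+\varepsilon_2,\quad \varepsilon_1=\varepsilon^0_1-\xi_1,\quad\varepsilon_2=\varepsilon^0_2-\ell\tilde\vartheta-\tilde\xi_2. \tag{37}$$
By (26) and (29),
$$\sigma|\varepsilon_1|+|\varepsilon^0|\le CM\sigma|\xi|\le C\big(Me^{-\alpha t}+\sigma^2/M\big).$$
Since $\kappa M\le1$ and $\kappa/(M\lambda)=1$, (27) and (34a) give
$$\kappa\|\sigma\varepsilon_1\|_\sigma+\kappa\|\varepsilon_2\|_\sigma\le C. \tag{38}$$

*Position.* Introduce
$$X=\Big(\frac{y_1}\sigma,\ \frac{y_2}{\sigma^2},\ \frac{\eta+20\ell_*}\sigma\Big)^\top,\qquad Z=X_1+20X_2-X_3.$$
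By (37),
$$\zeta/\sigma=Z+(\sigma\varepsilon_1+20\varepsilon_2)/\sigma^2. \tag{39}$$
Substitute (23b) and $\dot\vartheta=-\lambda\gamma\sigma+\dot{\tilde\vartheta}$ into (35). The result is $\dot X=\lambda\mathcal AX+\mathcal B(t)X+f/\sigma^2$, where
$$\mathcal AX=\begin{pmatrix}X_1-N_uMZ\\2X_2+\gamma X_1\\X_3+12X_1\end{pmatrix},\qquad
\mathcal BX=\begin{pmatrix}\sigma\dot\vartheta X_2\\-\dot{\tilde\vartheta}X_1/\sigma\\0\end{pmatrix},$$
$$f=\begin{pmatrix}\sigma d_1-\kappa N_u(\sigma\varepsilon_1+20\varepsilon_2)-\ell\sigma\vartheta\dot\vartheta\\d_2\\12\lambda\sigma\varepsilon_1\end{pmatrix}.$$
By (28), (30), (34b) and (38), we have $\int_0^{t^*}|\mathcal B|\,dt\le C$ and $\|f\|_\sigma\le C$.

We claim that $|e^{s\mathcal A}|\le Ce^{-s}$ for $s\ge0$, uniformly in large $M$. In the coordinates $Z$ and $\bar X=(X_2,X_3)^\top$, the equation $X'=\mathcal AX$ is
$$Z'=-N_uMZ+O(|X|),\qquad\bar X'=\mathcal A_0\bar X+O\big(|Z|+|\bar X|/M\big),\qquad\mathcal A_0=\begin{pmatrix}-18&1\\-240&13\end{pmatrix}.$$
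The eigenvalues of $\mathcal A_0$ are $-2$ and $-3$, so there is $\Pi>0$ with $\Pi\mathcal A_0+\mathcal A_0^\top\Pi\le-4\Pi$. For $Y=Z^2+\bar X^\top\Pi\bar X$, Young's inequality gives $Y'\le-2Y$ when $M$ is large. This proves the claim.

Variation of constants now gives
$$|X(t)|\le C|X(0)|+C\|f\|_\sigma+C\int_0^t|\mathcal B||X|\,ds.$$
Put $P_0=1+|p(0)|$. Then $|X(0)|\le CP_0$, and Gronwall's inequality yields $|X|\le CP_0$ on $[0,t^*]$.

*The test does not fail.* By (36), (29) and (34b),
$$|z|\le|y|+|\ell\vartheta|+|\xi|\le CP_0\sigma.$$
With this bound, (37) and (34a) give $\sigma|\varepsilon_1|+|\varepsilon_2|\le CP_0\sigma^2$. So $|\zeta|\le CP_0\sigma$ by (39). Also $|\theta|\le|\vartheta|+|\xi|\le C\sigma$. The left side of (24) is therefore at most $C_1P_0\sigma$ on $[0,t^*]$, for a constant $C_1$. The right side equals $2^k\bar MP_0\sigma$. If $M_*>C_1$, the attempt cannot end at $t^*$, so it never ends.

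These bounds and (29) give (25). Finally, (33) and (34a) give $\tau_r=-c\sigma+O(\sigma^2)$ with $c>0$. Together with $\theta=\sigma-\tau_r/\kappa$, this gives the two limits. ∎

The stability proofs use the fluid only through Theorem 1 and (10). They therefore also apply to lumped models.

**Corollary 1 (Lumped models).** *Replace (2) by*
$$M_L\dot\nu+C_L(\nu)\nu+D\nu+D_n(\nu)=(\tau_u,\ b\tau_r,\ \tau_r)^\top.$$
*Assume that $M_L=M_L^\top>0$ and $D+D^\top>0$, and that neither matrix couples surge with sway or yaw. Let $C_L(\nu)$ be skew-symmetric and linear in $\nu$. Let $D_n$ be locally Lipschitz, with $\nu\cdot D_n(\nu)\ge0$ and $|D_n(\nu)|\le C|\nu|^2$. Let the entries of $D$ satisfy $d_{22}>b\,d_{32}$. Then Theorems 2 and 3 hold with $|\nu|$ in place of $\|w\|_H$, and with $N$ and $K$ as defined in the proof.*

**Proof of Corollary 1.** Let $J$ be the identity matrix with $b$ added in entry $(2,3)$. Put
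$$\xi=D^{-1}M_L\nu,\qquad N=D^{-1}J,\qquad K(t)=e^{-tM_L^{-1}D}N.$$
Then $N_{11}=1/d_{11}>0$ and $N_{33}=(d_{22}-bd_{32})/(d_{22}d_{33}-d_{23}d_{32})>0$. For small $\alpha>0$, the energy $\nu^\top M_L\nu$ gives (16), with $|\nu|$ for both norms, and the decay in (10). The zeros in (10) follow from the block structure. Equation (17) holds with $|n|\le C|\nu|^2$, which gives (13) and (14b). Since $\nu=M_L^{-1}D\xi$, variation of constants in (17) gives (14c). ∎

## 7 Scope and prior results

**Remark 3 (The original zero-sideslip point).** For diagonal matrices and $b=0$, the offset $\xi_2=m_{22}v/d_{22}$ is the lateral offset of Pettersen and Krstić (2026). Reading that offset as mobility times momentum is what leads to Definition 2. Their forward offset differs from $\xi_1$ and removes the sideslip exactly for their model. In their pivot-point coordinates $b=m_{23}/m_{33}$, and $d_{22}>bd_{32}$ is their condition $Y_0<0$. For dissipative $D$, Corollary 1 thus includes the case $m_{23}(m_{22}-m_{11})\ne0$ that they exclude, as well as quadratic drag. Their feedback, unlike those given here, needs neither low gain nor sampling or restarts.

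**Remark 4 (Sense of stability and speed).** Estimate (20) is global $\mathcal K$-exponential stability in the sense of Sørdalen and Egeland (1995), with the convolution in the controller started empty. It requires the exact kernel $K$. In Theorem 3 each attempt begins by commanding a heading of one radian, so small initial errors do not stay small. In both theorems the admissible gains are tied to $\alpha$, which is proportional to the viscosity. With the molecular viscosity of water the guaranteed maneuvers are extremely slow. The theorems establish what feedback can achieve, and the constants are not tuning rules.

**Remark 5 (Sources of the techniques).** Testing the Navier–Stokes equations with steady or unsteady Stokes flows is the reciprocal theorem of viscous hydrodynamics (Lovalenti and Brady, 1993). The localized rotation in Appendix A is a change of variables of the type used by Inoue and Wakimoto (1977). Stabilization by repeated open-loop steering, as in Section 5, is developed in Morin and Samson (1999) and Lucibello and Oriolo (2001). Division by a decaying signal goes back to Astolfi (1996) and Tian and Li (2002), and Krstić and Pettersen (2026) normalize docking errors by different powers of the range. Retuning after a failed test is a standard device of switching adaptive control (Fu and Barmish, 1986). The new steps are the reduction (13), (14) for weak solutions and its use to recover a second-order lateral error from pose measurements dominated by first-order fluid memory.

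## 8 Conclusions

A port–starboard symmetric vessel in a Navier–Stokes layer of finite depth with a rigid lid can be parked from every finite-energy state, using a surge force, a yaw moment and pose measurements. With the Stokes kernel known, slow sampled feedback gives global $\mathcal K$-exponential stability. With nothing known, one explicit feedback gives exponential convergence after finitely many restarts.

Finite depth enters through the spectral gap (4), and symmetry through (10). The absence of walls makes $N$ and $K$ independent of the pose. Deep water, asymmetric hulls, harbor walls and a moving free surface are not covered.

## Appendix A. Proof of Lemma 1

*The space $W$.* Let $\chi$ be a smooth function of $x_1^2+x_2^2$ that vanishes on a vertical cylinder containing $\overline S$ and equals one outside a larger cylinder. The flow $\Psi_s$ of the field $\chi x^\perp$ rotates each horizontal circle about the vertical axis by the angle $s\chi$. It preserves volume and depth. Hence
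$$\mathcal T_s\varphi=(D\Psi_s\,\varphi)\circ\Psi_{-s}$$
defines a group that maps $\mathcal V$ to itself, and $\Gamma\mathcal T_s=\Gamma$.

The map $\Psi_s$ is the identity in the inner cylinder and a rigid rotation outside the outer one. Between them it is $O(|s|)$-close to the identity in $C^2$. A change of variables and (4) give, for $|s|\le1$ and $\mathcal X\in\{H,V\}$,
$$\big|(\mathcal T_s\varphi,\mathcal T_s\psi)_{\mathcal X}-(\varphi,\psi)_{\mathcal X}\big|\le C|s|\,\|\varphi\|_{\mathcal X}\|\psi\|_{\mathcal X}. \tag{A.1}$$
So $\mathcal T_s$ extends to a strongly continuous group on $V$. Let $L$ be its generator, and let $W$ be the domain of $L$ with the graph norm.

We use two standard facts (Engel and Nagel, 2000, Ch. II). A dense subspace that lies in the domain and is invariant under the group is dense in the graph norm. Thus $\mathcal V$ is dense in $W$. In a Hilbert space, the bound $\|\mathcal T_s\varphi-\varphi\|_V\le c|s|$ for small $s$ implies $\varphi\in W$ and $\|L\varphi\|_V\le c$.

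On $\mathcal V$ we have $L\varphi=\varphi\cdot\nabla(\chi x^\perp)-\chi x^\perp\cdot\nabla\varphi$. Both $\nabla(\chi x^\perp)$ and $(1-\chi)x^\perp$ are bounded. Therefore $\|x^\perp\cdot\nabla\varphi\|_{L^2}\le C\|\varphi\|_W$. Hölder's inequality in (6), with (4), gives (15).

*Resolvent.* Complexify the spaces, and let $\omega$ lie in the sector $|\arg(\omega+3\alpha)|<3\pi/4$. Put
$$\mathfrak a_\omega(\varphi,\psi)=\omega(\varphi,\psi)_H+(\varphi,\psi)_V,\qquad \|\varphi\|_\omega^2=|\omega|\|\varphi\|_H^2+\|\varphi\|_V^2.$$
By (4), $\|\varphi\|_V^2-3\alpha\|\varphi\|_H^2\ge\frac14\|\varphi\|_V^2$. Hence $\|\varphi\|_\omega^2\le C|\mathfrak a_\omega(\varphi,\varphi)|$, uniformly in the sector. By the Lax–Milgram theorem, the problem
$$\mathfrak a_\omega(G,\psi)=\overline{(\Gamma\psi)_i}\qquad\forall\psi\in V$$
has a unique solution $G=G(\omega)$. It is holomorphic in $V$, with $\|G\|_\omega\le C$ and $G(0)=\varphi_i$.

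Since $\Gamma\mathcal T_s=\Gamma$, (A.1) gives
$$|\mathfrak a_\omega(\mathcal T_sG-G,\mathcal T_s\psi)|=|\mathfrak a_\omega(\mathcal T_sG,\mathcal T_s\psi)-\mathfrak a_\omega(G,\psi)|\le C|s|\,\|\psi\|_\omega.$$
Choose $\psi$ with $\mathcal T_s\psi=\mathcal T_sG-G$. Then $\|\mathcal T_sG-G\|_V\le C|s|$, so $\|G(\omega)\|_W\le C$ throughout the sector. The function $LG$ is bounded, and its pairing with each element of the dense domain of $L^*$ is holomorphic. Hence $G$ is holomorphic in $W$.

*Semigroup.* From $\mathfrak a_\omega(\varphi_i-G,\psi)=\omega(\varphi_i,\psi)_H$ we get
$$(\omega+A)^{-1}\varphi_i=\frac{G(0)-G(\omega)}\omega.$$
This function is holomorphic in $W$, with norm at most $C/(1+|\omega|)$. Use the representation
$$\Phi_i(t)=\frac1{2\pi\mathrm i}\int e^{\omega t}(\omega+A)^{-1}\varphi_i\,d\omega,$$
where $\omega+2\alpha$ runs along the rays of argument $\pm2\pi/3$, joined by the arc of radius $1/t$ that crosses the positive axis. On this contour the integrand has $W$-norm at most $C|e^{\omega t}|/|\omega+2\alpha|$. Rescaling $\omega+2\alpha$ by $t$ gives $\|\Phi_i(t)\|_W\le Ce^{-2\alpha t}$. Differentiation under the integral, on a fixed contour, gives $\Phi_i\in C^1((0,\infty);W)$. ∎

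## Appendix B. Existence of closed-loop solutions

We use the Galerkin method of Hopf (1951), applied to a body in a fluid by Serre (1987). First consider one period of (19), or one attempt of (23) continued for all time with both inputs clipped to $[-1,1]$. The clipping is inactive while (24) holds.

Choose linearly independent $\psi_1,\psi_2,\ldots\in\mathcal V$ whose span is dense in $W$, and hence in $V$ and $H$. Let $w_n\in\operatorname{span}\{\psi_1,\dots,\psi_n\}$ solve (5) for these test functions, coupled with (1) and the controller. Start it from the $H$-projection of $w_0$. The divergence theorem and the skew-symmetry of $C_{RB}$ give $B(\varphi,\varphi)=0$ on $\mathcal V$. So $w_n$ satisfies (7) with equality for its own initial value. It exists globally and is bounded, uniformly in $n$, in $L^\infty(H)\cap L^2(V)$ on bounded intervals.

Since $\psi_j$ is smooth with compact support, $|B(w_n,\psi_j)|\le C_j\|w_n\|_H^2$. Thus the functions $(w_n,\psi_j)_H$ are equicontinuous for each $j$. A subsequence of $w_n$ converges weakly in $H$, locally uniformly in time, and weakly in $L^2_{\rm loc}(V)$. By the compactness of $H^1\subset L^2$ on bounded cylinders, it also converges strongly in $L^2$ on bounded subsets of space–time. The velocities $\Gamma w_n$ converge locally uniformly, and so do the poses, the controller states and the inputs.

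We may therefore pass to the limit in (5) for each $\psi_j$, and extend it to $\mathcal V$ by (15). Inequality (7) follows by weak lower semicontinuity, because $\|w\|_V^2-\alpha\|w\|_H^2$ is a nonnegative quadratic form.

Stop this solution at the end $t_1$ of the period or attempt, if there is one, and repeat the construction from $w(t_1)$. Multiply (7) at $t_1$ by $e^{-2\alpha(t-t_1)}$ and add the inequality started at $t_1$. This gives (7) for the concatenation. For (19), the periods cover $[0,\infty)$. For (22)–(24), the proof of Theorem 3(c) concerns finite intervals and so applies to each partial concatenation. After finitely many steps an attempt never ends. ∎
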